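\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,noend]{algorithm2e}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{thm}{Theorem}

\title{A Short Convergence Proof for the Newton Algorithm\\
of Discrete Conformal Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Newton iteration without function values}

Algorithm~\ref{alg} is the form of the method of Campen et
al.~\cite{Campen} that was analyzed by Zorin~\cite{Zorin}. We give a
simpler proof of his convergence theorem, based on the lengths of the steps
that the line search accepts and rejects. Here $f:\bbR^n\to\bbR$ is convex
and twice differentiable, $g=\nabla f$, and $H=\nabla^2 f$.

\begin{algorithm}[h!]
\DontPrintSemicolon
\For{$k=0,1,2,\dots$}{
  \lIf{$\|g(u_k)\|\le\varepsilon$}{\Return $u_k$}
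  $d_k\gets -H(u_k)^{-1}g(u_k)$\;
  let $\phi(t)=d_k^Tg(u_k+td_k)$\;
  $t_k\gets$ the first accepted value among $1,\frac12,\frac14,\dots$, where\;
  \qquad $t=1$ is accepted if
     $\frac12\big(\phi(\frac12)+\phi(1)\big)\le\alpha\phi(0)$,\;
  \qquad $t\le\frac12$ is accepted if $\phi(t)\le 0$\;
  $u_{k+1}\gets u_k+t_kd_k$\;
}
\caption{Newton iteration with a line search on derivatives\label{alg}}
\end{algorithm}

The parameter $\alpha\ge0$ plays the role of the Armijo constant. The
statement of \cite[Theorem~1]{Zorin} does not give its range. The quadratic
rate holds for $\alpha<\frac14$, and an example at the end of this note
shows that it can fail for every $\alpha\ge\frac14$. The tolerance only
truncates the sequence of iterates, so we take $\varepsilon=0$.

As in \cite{Zorin}, the closed convex set
\[
S=\{u\in\bbR^n \mid f(u)\le f(u_0)\}
\]
is assumed to be bounded. It therefore contains a minimizer $u^*$, and we
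put $\Delta=f(u_0)-f(u^*)$. Vector norms are Euclidean, and matrix norms are
the induced ones.

\begin{thm}\label{main}
Suppose that $m>0$ and that, for all $u,w\in S$,
\[
mI\preceq H(u)\preceq MI,\qquad \|H(u)-H(w)\|\le L\|u-w\|.
\]
Then for every $\alpha\ge0$ Algorithm~\ref{alg} is well defined, and it
either stops at or converges to $u^*$, which is the only minimizer. If
$\alpha<\frac14$, there is an index
\[
k_0\le\frac{36\,L^2\Delta}{(1-4\alpha)^2m^3}
\]
such that every iteration $k\ge k_0$ has $t_k=1$ and
\[
\|u_{k+1}-u^*\|\le\frac{L}{2m}\|u_k-u^*\|^2\le\frac15\|u_k-u^*\|.
\]
\end{thm}

\begin{proof}
The argument in \cite{Zorin} has the two phases of
\cite[Sec.~9.5.3]{BV}. For the damped phase, it compares the step with the
exact minimizer on the search line, and then with the minimum of a quadratic
majorant, to bound the decrease of $f$ in terms of the gradient. A separate
Taylor estimate shows that full steps are taken near $u^*$. We dispense with
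the damped-phase analysis. The Taylor estimate applies to any short trial
step, however far from $u^*$, and this is enough:
\begin{enumerate}
\item An accepted step lowers $f$ by a fixed multiple of its squared length.
\item A short trial step is never rejected.
\item The steps tend to zero by the first fact, so backtracking stops by the
second.
\end{enumerate}
Splitting the full step into halves, and the Taylor bound for $\phi$, come
from \cite{Zorin}. Summing squared step lengths is a standard device for
descent methods (see, e.g., \cite{ABS}). Lipschitz continuity of the Hessian
is used in a related way in \cite{RW}, to limit backtracking on function
values.

Put $K=L/(2m)$ and $\beta=(1-4\alpha)/3\le\frac13$. We need only two
consequences of Taylor's formula:
\begin{gather}
f(y)-f(x)\le g(y)^T(y-x)-\tfrac{\mu}{2}\|y-x\|^2,\label{convex}\\
\|g(y)-g(x)-H(x)(y-x)\|\le mK\|y-x\|^2\qquad(x,y\in S).\label{taylor}
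\end{gather}
The first holds with $\mu=0$ for all $x,y$, and with $\mu=m$ for $x,y\in S$.
Taking $x=u^*$ in it, so that the left side is nonnegative, gives
\begin{equation}\label{dist}
\|y-u^*\|\le\tfrac2m\|g(y)\|\qquad(y\in S).
\end{equation}
Thus the minimizer is unique, and the algorithm can stop only there.

For the first two steps, fix $u\in S$ with $g(u)\ne0$, and write
\[
d=-H(u)^{-1}g(u),\quad \phi(t)=d^Tg(u+td),\quad
\lambda^2=-\phi(0)=d^TH(u)d\ge m\|d\|^2.
\]

\paragraph{Accepted steps.}
Apply \eqref{convex} to the whole step if $t\le\frac12$, and to its two
halves if $t=1$:
\begin{align*}
f(u+td)-f(u)&\le t\phi(t)-\tfrac{\mu}{2}\|td\|^2,\\
f(u+d)-f(u)&\le\tfrac12\big(\phi(\tfrac12)+\phi(1)\big)-\tfrac{\mu}{4}\|d\|^2.
\end{align*}
If $t$ is accepted, the first term on the right is nonpositive. The choice
$\mu=0$ then shows that $u+td\in S$. Since $S$ is convex, we may now choose
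$\mu=m$, and obtain
\begin{equation}\label{decrease}
f(u+td)\le f(u)-\tfrac m4\|td\|^2 .
\end{equation}

\paragraph{Short trial steps.}
Let $0<t\le1$, and suppose that $\theta=K\|td\|<1$. Let $\sigma$ be the
largest number in $[0,t]$ with $u+\sigma d\in S$; it is positive because
$\phi(0)<0$. For $0\le s\le\sigma$, \eqref{taylor} gives
\begin{equation}\label{slope}
\phi(s)\le(s-1)\lambda^2+mKs^2\|d\|^3\le\big((1+\theta)s-1\big)\lambda^2.
\end{equation}
As $(1+\theta)\sigma<2$, the right side has negative integral over
$[0,\sigma]$. Hence $f(u+\sigma d)<f(u)$, so $u+\sigma d$ is interior to
$S$, which forces $\sigma=t$. Now \eqref{slope} yields $\phi(t)<0$ if
$t\le\frac12$, and
$\frac12(\phi(\frac12)+\phi(1))\le\frac{1-3\theta}{4}\phi(0)$ if $t=1$.
Therefore
\begin{equation}\label{short}
\begin{aligned}
&t\le\tfrac12\ \text{ is accepted whenever }\ K\|td\|<1,\\
&t=1\ \text{ is accepted whenever }\ K\|d\|\le\beta.
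\end{aligned}
\end{equation}

\paragraph{Convergence and its rate.}
Each line search terminates by \eqref{short}. By \eqref{decrease}, the
iterates stay in $S$ and the steps $p_k=t_kd_k$ satisfy
\begin{equation}\label{sum}
\sum_k\|p_k\|^2\le 4\Delta/m .
\end{equation}
(If the algorithm stops, continue the sequence with $d_k=0$ and $t_k=1$.)
Whenever $t_k<1$, the step $2p_k$ was tried and rejected. Since $p_k\to0$,
the first line of \eqref{short} shows that $t_k\ge\frac12$ for all large
$k$. For these $k$ we have $\|g(u_k)\|\le M\|d_k\|\le2M\|p_k\|$, so
$u_k\to u^*$ by \eqref{dist}.

Let $\alpha<\frac14$, so that $\beta>0$, and let $k_0$ be the first index
with $K\|2p_k\|\le\beta$. By \eqref{sum}, $k_0\beta^2\le16K^2\Delta/m$,
which is the stated bound. By \eqref{short}, the step $2p_{k_0}$ cannot have
been rejected. Thus $t_{k_0}=1$ and $K\|d_{k_0}\|\le\beta/2$. Whenever
$K\|d_k\|\le\beta/2$, the full step is accepted, and \eqref{taylor} gives
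\[
\|d_{k+1}\|\le\tfrac1m\|g(u_{k+1})\|\le K\|d_k\|^2\le\tfrac16\|d_k\|.
\]
By induction, all $k\ge k_0$ have $t_k=1$, and
$K\|u_k-u^*\|\le\sum_{j\ge k}K\|d_j\|\le\sum_{i\ge1}6^{-i}=\frac15$.
Finally, \eqref{taylor} with $x=u_k$ and $y=u^*$ gives, for every $k$,
\begin{equation}\label{newton}
\|u_k+d_k-u^*\|\le\tfrac1m\|H(u_k)(u_k+d_k-u^*)\|\le K\|u_k-u^*\|^2 .
\end{equation}
For $k\ge k_0$ the left side is $\|u_{k+1}-u^*\|$.
\end{proof}

The bound on $k_0$ does not involve $M$, whereas the count in \cite{Zorin}
has order $M^2L^2\Delta/m^5$ for fixed $\alpha$. For other step size rules,
the order $L^2\Delta/m^3$ is known from the theory of self-concordant
functions; see \cite[Sec.~9.6.4]{BV} and \cite{DN}.

For completeness we include the application, \cite[Theorem~2]{Zorin}.
Consider a closed connected polyhedral surface with $n$ vertices, and target
curvatures less than $2\pi$ that satisfy the Gauss--Bonnet relation.
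(A surface with boundary is first doubled \cite{Campen}.) Let $\cE(u)$ be
the energy of the logarithmic scale factors $u\in\bbR^n$, whose gradient is
the curvature minus its target. We use the same geometric facts as
\cite{Zorin}, with numbering from the arXiv versions of the references.
\begin{itemize}
\item[(a)] $\cE$ is convex, $C^2$, and invariant under adding constant
vectors, and these vectors form the kernel of its Hessian at each point
\cite[Sec.~4]{Sun}. It attains its minimum \cite[Theorem~1.2]{Gu}.
\item[(b)] Finitely many closed sets, the Penner cells, cover $\bbR^n$. On
each of them, $\nabla^2\cE$ is the cotangent matrix of a fixed
triangulation, with edge lengths $\ell_{ij}e^{(u(i)+u(j))/2}$ that satisfy
the strict triangle inequalities \cite[Theorem~3.3, Lemma~4.2]{Gu},
\cite[Lemma~4.2]{Sun}. The finiteness is due to Akiyoshi, and the triangle
inequalities to Penner.
\end{itemize}

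\begin{thm}
Let $W\subset\bbR^n$ be a subspace complementary to the constant vectors.
For every starting point in $W$, the restriction of $\cE$ to $W$ meets all
the assumptions of Theorem~\ref{main}.
\end{thm}

\begin{proof}
By (a), the restriction has a positive definite Hessian and a unique
minimizer $u^*$. On the unit sphere about $u^*$ it is at least
$\cE(u^*)+c$ for some $c>0$. By convexity, it is at least
$\cE(u^*)+c\|u-u^*\|$ outside that sphere. So $S$ is compact, and continuity
of the Hessian provides $m$ and $M$.

By (b), the Hessian agrees on each cell $P$ with a function that is smooth
on a neighborhood of $P$. Hence it is Lipschitz on the compact set
$P\cap S$. Let $L$ be the largest of these finitely many constants. Given
$x,y\in S$, travel along the segment from $x$ to $y$ as follows. If the
current point $z$ is not $y$, some cell contains points of $(z,y]$
arbitrarily close to $z$, and so contains $z$. Move to the last point of the
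segment in that cell. No cell is used twice, so we reach $y$ after finitely
many moves. Adding the Lipschitz bounds for these moves shows that the
Hessians at $x$ and $y$ differ by at most $L\|x-y\|$.
\end{proof}

\paragraph{Why must $\alpha$ be less than $\frac14$?}
The computation in \cite{Zorin} suggests the range $\alpha<\frac12$, but it
loses a factor $\frac12$ when averaging the bounds for $\phi(\frac12)$ and
$\phi(1)$. Take $\alpha\ge\frac14$, $f(x)=x+e^{-x}$ and $0<x\le1$. Then
$d=1-e^x<0$ and $g$ is strictly concave, so $\phi(t)>(1-t)\phi(0)$ for
$t>0$. Hence
$\frac12(\phi(\frac12)+\phi(1))>\frac14\phi(0)\ge\alpha\phi(0)$, and the
full step is rejected. The half step is accepted, because $0<x+d/2<x$.
Starting from $u_0=1$, all steps are therefore halved, and
$u_{k+1}/u_k\to\frac12$. The convergence is only linear.

\paragraph{Does $k_0$ depend on the starting point?}
The index is written $k_0(m,M,L)$ in \cite{Zorin}, although the bound
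derived there also contains $\alpha$ and $\Delta$. If one asks only for a
quadratic inequality for the errors $e_k=\|u_k-u^*\|$, then $k_0=0$ will do:
for $0\le\alpha<\frac14$,
\[
e_{k+1}\le\frac{2K}{\beta}\,e_k^2=\frac{3L}{(1-4\alpha)m}\,e_k^2
\qquad\text{for all }k\ge0 .
\]
Indeed, if $Ke_k\le\beta/2$, then \eqref{newton} gives
$K\|d_k\|\le Ke_k+(Ke_k)^2\le\beta$, so $t_k=1$ and $e_{k+1}\le Ke_k^2$.
Otherwise, since $u_{k+1}$ lies between $u_k$ and $u_k+d_k$, we have
$e_{k+1}\le\max(e_k,Ke_k^2)\le(2K/\beta)e_k^2$.

The number of shortened steps, however, has no bound independent of $u_0$.
Let $f$ be a primitive of the odd function $g$ with $g(x)=(7x-x^3)/6$ on
$[0,1]$ and
\[
g(x)=x\Big(1-\frac{\ln2}{6\pi}\sin(2\pi\log_2x)\Big)\qquad(x\ge1).
\]
Then $g'$ is Lipschitz on $\bbR$, with values in $[\frac12,\frac32]$. At
$x=4^j$, $j\ge1$, we find $d=-\frac32x$, $\phi(\frac12)=-\frac38x^2$ and
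$\phi(1)=\frac34x^2$. The step is halved, and the next iterate is $4^{j-1}$.
So from $u_0=4^N$, none of the first $N$ steps is full.

\end{document}
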